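# The Cost of Skipping a Stage in Target-Embedding Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target-embedding autoencoder (TEA) is trained in three stages: autoencode the targets, regress the codes on the features, and fine-tune jointly. No stage sees data that direct prediction lacks. We ask what each stage is worth computationally, and answer for high-dimensional targets driven by one nonlinear factor of Gaussian features. For every bounded Lipschitz link we determine, up to one logarithm, the least work that noisy gradient training needs under each schedule, over all architectures. With a single latent unit, the full schedule attains the generative exponent, which is optimal among all losses. Joint training alone remains at the information exponent. For scalar labels this gap closes under a change of loss or a fixed label transformation. For high-dimensional targets, the best coordinatewise loss and the best untrained encoder can each lose an arbitrarily large power of the dimension. We compute these powers with a lower-bound argument that is sharp where second-moment bounds are not.

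## 1 Introduction

Autoencoding the targets of a supervised problem can improve prediction. Jarrett & van der Schaar (2020) formalize this as the TEA framework, and explain the benefit through uniform stability of a linear decoder under the joint objective. Their ablations suggest a second mechanism. With recurrent models, the two preliminary stages alone beat joint training alone on five of six metrics (their Table 5). These stages leave the final objective unchanged, so an analysis of its minimizers cannot account for them.

This paper asks: *how much computation does each stage save, and could a better architecture or loss save it instead?* The theory of scalar labels suggests that a better loss should be enough. There, squared-loss training is limited by the information exponent of the link, and a generic transformation of the label lowers this to the generative exponent, the limit for statistical queries. We show that this remedy deteriorates as the target dimension grows. The transformation must act along the direction in which the targets vary, and this direction has to be learned. Stage 1 learns it, and Stage 2 puts the transformed label into the predictor's gradient.

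We make three contributions. First, we give a formula for the work needed by gradient learners whose gradients couple the features to a prescribed space of label functions (Theorem 1). Second, we determine the cost of the TEA schedule and of four alternatives, and prove that the TEA schedule is optimal (Theorem 2). Third, we show that its advantage over all four is unbounded (Corollary 1). We know of no earlier computational separation for target autoencoding.

## 2 Training Schedules

Let $x\in\mathbb R^p$ be the features and $y\in\mathbb R^d$ the targets. A TEA has an encoder $e$, a predictor $u$, and a decoder $\theta$. Its reconstruction, latent, and prediction losses are
$$\ell_r=\|\theta(e(y))-y\|^2,\qquad \ell_z=\|u(x)-e(y)\|^2,\qquad \ell_p=\|\theta(u(x))-y\|^2 .$$
Stage 1 trains $e,\theta$ on $\ell_r$. Stage 2 freezes them and trains $u$ on $\ell_z$. Stage 3 trains everything on $\ell_p+\ell_r$. In any architecture, derivatives with respect to a trainable weight have the forms
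$$\partial\ell_r=\psi(y),\qquad \partial\ell_z=\phi_0(x)+\langle\phi_1(x),e(y)\rangle,\qquad \partial\ell_p=\phi_0(x)+\langle\phi_1(x),y\rangle. \tag{1}$$
Only the latent loss couples the features to a nonlinear function of the targets.

**Measuring Work.** We use population gradients perturbed by Gaussian noise, as in Abbe & Sandon (2020) and Abbe & Boix-Adserà (2022). Let $P$ be the data distribution, and let $\mathbb E_0$ denote expectation under $P_0=N(0,I_p)\otimes N(0,I_d)$.

**Definition 1 (Noisy-Gradient Learner).** *A learner makes at most $\exp(p^{1/3})$ adaptive, possibly randomized queries $\phi_t\in L^2(P_0)$. It receives $\mathbb E_P\phi_t+\eta_t$, with independent $\eta_t\sim N(0,1)$, and then outputs a hypothesis. Its work is at most $B$ if $\sum_t\mathbb E_0\phi_t^2\le B$ for every sequence of answers.*

For example, take $T$ gradient steps on $M$ weights, with derivatives of unit second moment and noise of variance $1/n$. After rescaling by $\sqrt n$, the work is $TMn$. This is the usual operation count for $T$ steps with batch size $n$.

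**Comparators.** We identify a schedule with the queries it permits, allowing sums within a stage.

- **Direct** queries $\partial\ell_p$. Weight penalties and feature reconstruction contribute only to $\phi_0$, so this covers the Base, REG, and FEA comparators of Jarrett & van der Schaar.
- **No Staged** is Stage 3 alone.
- **Coordinatewise** is Stage 3 with arbitrary prediction losses $\sum_i\ell_i(\hat y_i,y_i)$, such as the absolute or Huber loss. It adds the queries $\sum_i\phi_i(x,y_i)$.
- **Untrained** is Stages 2 and 3, with an encoder chosen, possibly at random, before any query.
- **TEA** is Stages 1, 2, and 3.

## 3 Work-Based Learning Guarantee

We study the simplest nonlinear instance of the TEA prior, in which one factor drives all the targets. Throughout, $g\sim N(0,1)$, and $H_k$ are the orthonormal Hermite polynomials.

**Assumption 1 (Single-Factor Targets).** *For unknown unit vectors $w\in\mathbb R^p$ and $v\in\mathbb R^d$,*
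$$y=\sigma(\langle w,x\rangle)\,v+\xi,$$
*where $x\sim N(0,I_p)$ and $\xi\sim N(0,I_d)$ are independent. The link $\sigma$ is fixed, bounded, Lipschitz, and nonzero, with $\mathbb E\sigma(g)=0$.*

Fix any $\epsilon\in(0,1)$. A hypothesis $h$ *succeeds* if $\mathbb E\|h(x)-\sigma(\langle w,x\rangle)v\|^2\le\epsilon\,\mathbb E\sigma(g)^2$. Learners may know $\sigma$. Constants $c,C>0$ depend only on $\sigma$ and $\epsilon$ unless stated otherwise, and $p$ is taken sufficiently large.

**Definition 2 (Exponents).** *Let $c_{kj}=\mathbb E[H_k(g)\sigma(g)^j]/\sqrt{j!}$. For $k\ge1$, let $j_k$ be the least $j$ with $c_{kj}\ne0$, or $\infty$ if there is none. The information exponent and the generative exponent are, respectively,*
$$\kappa=\min\{k\ge1:j_k=1\},\qquad \kappa_*=\min\{k\ge1:j_k<\infty\}.$$

Thus $j_k$ is the first power of the factor that correlates with degree $k$ in the features. The generating function of the Hermite polynomials gives
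$$\frac{dP}{dP_0}=\sum_{k\ge0}H_k(\langle w,x\rangle)\,\zeta_k(y),\qquad \zeta_k(y)=\sum_{j\ge0}c_{kj}H_j(\langle v,y\rangle). \tag{2}$$

**Definition 3 (Label Space).** *Let $\mathcal F$ be a closed subspace of $L^2(N(0,I_d))$ containing the affine functions. An $\mathcal F$-learner takes its queries from the closed span of all functions $\psi(y)$ and all products $\phi(x)f(y)$ with $f\in\mathcal F$. Write $\alpha_k$ for the norm of the projection of $\zeta_k$ onto $\mathcal F$.*

**Theorem 1 (Work Formula).** *Let $d$ be arbitrary and let $v$ be known. With the convention $1/0=\infty$, put*
$$W=p^2\max_{p^{-1/2}\le q\le1}\ \min_{1\le k\le\kappa}\ \frac{q^{2-k}}{\alpha_k^2}.$$
*(a) For uniformly random $w$, an $\mathcal F$-learner of work $B$ succeeds with probability at most $C(B/W+p^{-1/2})$.*

*(b) Some $\mathcal F$-learner of work $CW\log p$ succeeds with probability at least $3/4$ for every $w$.*

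*Proof.* Appendix A.

**Remark 1.** Think of $q$ as the squared overlap between $w$ and the current estimate. Doubling the overlap through degree $k$ costs about $p^2q^{2-k}/\alpha_k^2$. A learner can choose the cheapest degree at each level, but it must pay for the most expensive level.

We now let $v$ be unknown and take $d=p$. The two dimensions are within a factor of two in all three datasets of Jarrett & van der Schaar. Given $\pi_1,\dots,\pi_{\kappa-1}\in[0,\infty]$, set $\pi_\kappa=0$ and
$$\Gamma(\pi)=2+\max_{0\le t\le1/2}\ \min_{1\le k\le\kappa}\{\pi_k+(k-2)t\}.$$

**Theorem 2 (Cost of Each Schedule).** *Let $d=p$. For each schedule, the least work that gives success probability $3/4$ for all $w,v$ lies between $cp^\gamma$ and $Cp^\gamma\log p$, where $\gamma$ is as follows.*

| Schedule | $\gamma$ |
|---|---|
| Direct | $(\kappa+3)/2$ |
| No Staged | $1+\max(\kappa,2)/2$ |
| Coordinatewise | $\Gamma(\pi)$ with $\pi_k=j_k-1$ for $k<\kappa$ |
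| Untrained, any fixed width $m\ge\kappa$ | $\Gamma(\pi)$ with $\pi_k=\lceil j_k/2\rceil$ for $k<\kappa$ |
| **TEA** | $1+\max(\kappa_*,2)/2$ |
| Unrestricted queries | $1+\max(\kappa_*,2)/2$ |

*The TEA bound is attained with one leaky ReLU latent unit, for all but countably many values of its bias $b$. Constants may also depend on $m$ and $b$.*

*Proof.* Appendix B.

The numbers $j_k$ can be prescribed freely.

**Proposition 1 (Realizability).** *For any positive integers $n_1,\dots,n_K$, some smooth, compactly supported link satisfying Assumption 1 has $j_k=n_k$ for all $k\le K$.*

*Proof.* Appendix C.

**Corollary 1 (Unbounded Advantage).** *For every integer $K\ge1$ there is a smooth link on which TEA needs work $O(p^2\log p)$, while Direct, No Staged, Coordinatewise, and Untrained each need $\Omega(p^K)$.*

*Proof.* Choose $j_1=\dots=j_{2K-1}=2K$ and $j_{2K}=1$, so that $\kappa_*=1$ and $\kappa=2K$. Apply Theorem 2, taking $t=1/2$ in $\Gamma$. ∎

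**Remark 2.** The standard lower bound for noisy gradients is the reciprocal of the largest variance of $\mathbb E_P\phi$ over $w$, for queries of unit norm. The trace queries (6) below show that it cannot exceed order $\min_kp^{\lfloor k/2\rfloor+1}/\alpha_k^2$. Already for a scalar label with odd $\kappa\ge3$ and squared loss, this gives $p^{(\kappa+1)/2}$, whereas Theorem 1 gives the correct $p^{\kappa/2+1}$. It also misses the fractional values of $\Gamma$.

## 4 Related Work

Three lines of research are relevant: target embedding, single-index learning, and lower bounds for adaptive queries.

**Target embedding and auxiliary tasks.** Staged target autoencoding appears in Girdhar et al. (2016). The guarantees of Le et al. (2018) and Jarrett & van der Schaar (2020) concern stability. Those of Hsu et al. (2009) and Zhang & Scott (2025) transfer excess risk from a given code to the targets. Milanesio et al. (2026) study the effect of auxiliary tasks on the error of online SGD. Closer to our aim, Jones-McCormick et al. (2025) prove that unsupervised pretraining on *features* can accelerate SGD. Our features are isotropic, and the law of $y$ does not depend on $w$. Stage 1 therefore learns nothing about $w$; it helps by changing the loss used afterward.

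**Single-index models.** The information exponent is due to Ben Arous et al. (2021), and the generative exponent to Damian et al. (2024). For scalar labels, the first barrier can be passed by changing the loss (Chen et al., 2025; see Joshi et al., 2024, for sparse functions) or by reusing batches (Dandi et al., 2024; Lee et al., 2024). We take the identification of a loss with a query class from Joshi et al. (2024), and the use of powers of the link from Lee et al. (2024). Our algorithms combine label transformations with known partial-trace and power iterations (Hopkins et al., 2016; Damian et al., 2023, 2024). What is new is the dependence on the target dimension and the schedule, with matching lower bounds.

**Adaptive lower bounds.** Bounds of the kind in Remark 2 appear in Abbe & Boix-Adserà (2022) and, for statistical queries, in Dudeja & Hsu (2021) and Joshi et al. (2025). Rajaraman et al. (2024) track the growth of overlap in ridge bandits, where a query is a single direction. Our queries are arbitrary functions. Our proof combines Lipschitz extension, a device familiar from differential privacy (Kasiviswanathan et al., 2013), with a log-Sobolev bound on mutual information, in the spirit of Aras et al. (2019).

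## 5 Comparisons and Discussion

### 5.1 Main Comparisons

**Overall Benefit.** The table evaluates $\gamma$ for two links supplied by Proposition 1.

| Link | Direct | No Staged | Coordinatewise | Untrained | TEA |
|---|---|---|---|---|---|
| $\kappa=3$, $\kappa_*\le2$ | $3$ | $5/2$ | $5/2$ | $5/2$ | $\mathbf 2$ |
| $\kappa=8$, $j_1=\dots=j_7=4$ | $11/2$ | $5$ | $32/7$ | $26/7$ | $\mathbf 2$ |

In the first row, neither a new coordinatewise loss nor an untrained encoder improves the exponent. In the second, all five schedules differ.

**Source of Gain.** Reconstruction reveals $v$, which saves a factor $\sqrt p$ when $\kappa\ge2$. Joint training obtains this saving too. Regressing a learned nonlinear code then replaces $\kappa$ by $\kappa_*$. No weighting of $\ell_p$ and $\ell_r$ obtains this second saving.

**Variations.** With a linear encoder, all derivatives of all three losses are queries for the affine label space, so the No Staged lower bound applies. Stage 3, by contrast, can be dropped at the cost of one more latent unit. With $t=\langle\hat v,y\rangle$, the code $((t-b)_+,(b-t)_+)$ has an affine decoder, and both label functions used by TEA in Appendix B are affine in this code.

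### 5.2 Sensitivities

**Target Dimension.** Let $d\asymp p^\delta$, and let $v$ be known with $|v_i|=d^{-1/2}$. By Theorem 1 and (7) below, the best coordinatewise loss has exponent $\Gamma(\pi)$ with $\pi_k=\delta(j_k-1)$. At $\delta=0$ this is the unrestricted optimum. Once $\delta\ge(\kappa-\kappa_*)/2$, it equals the exponent of the squared loss. High-dimensional targets thus restore the information-exponent barrier for every coordinatewise loss.

**Sample Complexity.** The TEA algorithm also runs on fresh minibatches without injected noise. It then uses $O(p^{\max(\kappa_*,2)/2}\log^2p)$ examples (Remark 3, Appendix B).

### 5.3 Discussion

In this model, staged target embedding makes squared-loss training as efficient as training with any loss, up to a logarithm. The result has limits. The lower bounds concern noisy population gradients, and do not cover exact gradients on reused samples. The upper bounds use polynomial predictors and large normalized steps. We also do not claim that the clinical datasets of Jarrett & van der Schaar satisfy Assumption 1. With several factors, one learned direction can expose another, and the cost of each schedule in that setting remains open.

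## A Proof of Theorem 1

Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^p$. Tensor norms are Euclidean, and $T[w^l]$ denotes the contraction of a symmetric tensor $T$ with $l$ copies of $w$. The Hermite tensor $\mathbf H_k$ satisfies $\langle\mathbf H_k(x),w^{\otimes k}\rangle=H_k(\langle w,x\rangle)$ for unit $w$. The map $T\mapsto\langle\mathbf H_k,T\rangle$ is an isometry from symmetric tensors onto the $k$-th Gaussian chaos.

We use three standard facts; see Bakry et al. (2014) for the first two.

1. *Hypercontractivity.* A Gaussian chaos $F$ of degree $l$ satisfies $\|F\|_{2n}^2\le(2n-1)^l\|F\|_2^2$ for real $n\ge1$. Minkowski's inequality extends this to Hilbert-valued $F$.
2. *Log-Sobolev inequality.* For positive Lipschitz $F$, $\operatorname{Ent}_\nu F\le\frac1{2(p-1)}\int\|\nabla F\|^2/F\,d\nu$. Consequently, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-(p-1)t^2/2)$.
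3. *Fano's inequality.* If two variables have mutual information $I$, an event of probability at most $\beta<1$ under the product of their laws has probability at most $(I+\log2)/\log(1/\beta)$ under their joint law.

### A.1 Lower Bound

We prove a slightly more general statement, which Appendix B also needs.

**Proposition 2.** *Let $w\sim\nu$, and let $v$ be either fixed or equal to $w$. Suppose every permitted query $\phi$ satisfies*
$$\mathbb E_P\phi=f(w)=f_0+\sum_{k\ge1}\alpha_k\langle T_k,w^{\otimes k}\rangle,\qquad \sum_k\|T_k\|^2\le\mathbb E_0\phi^2, \tag{3}$$
*where $f_0$ and the symmetric tensors $T_k$ do not depend on $w$, and $\sum_kk\alpha_k^2\le C_0$. For an integer $L\ge1$ and $q\in[p^{-1/2},1]$, put*
$$\Lambda=q^{L-1}+\sum_{1\le k<L}\alpha_k^2q^{k-1}.$$
*Then a learner of work $B$ succeeds with probability at most $C\big(B\Lambda/(p^2q)+p^{-1/2}\big)$, where $C$ may also depend on $L$ and $C_0$.*

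The argument has three parts. Each answer agrees with a Lipschitz function of $w$ outside a tiny set. Lipschitz answers reveal little information. With little information, the learner can neither place $w$ in one of the tiny sets nor succeed.

**Lemma 1 (Contractions).** *Let $A$ be a linear map from $(\mathbb R^p)^{\otimes l}$ to a Hilbert space, with Hilbert–Schmidt norm at most one. For $l,n\ge1$,*
$$\big(\mathbb E_\nu\|Aw^{\otimes l}\|^{2n}\big)^{1/n}\le C_l\sum_{0\le r\le l/2}p^{-r}(n/p)^{l-2r}.$$

*Proof.* Write $G\sim N(0,I_p/p)$ as $\|G\|w$, with independent factors. Jensen's inequality gives $\mathbb E\|G\|^{2nl}\ge1$, so it suffices to bound $AG^{\otimes l}$. We may assume $A$ is symmetric in its $l$ arguments.

The chaos component of degree $l-2r$ is a constant times $p^{-r}A(I^{\otimes r}\otimes\cdot)$, applied to the Wick power of $G$ of that degree. The map $A(I^{\otimes r}\otimes\cdot)$ has Hilbert–Schmidt norm at most $p^{r/2}$. This component therefore has second moment at most $C_lp^{-r}p^{-(l-2r)}$. Apply hypercontractivity and sum over $r$. ∎

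**Lemma 2 (Lipschitz Surrogate).** *For $f$ as in (3), there is a function $\tilde f$ on the sphere with*
$$\operatorname{Lip}(\tilde f)^2\le C\Lambda\,\mathbb E_0\phi^2,\qquad \nu(f\ne\tilde f)\le L\exp(-pq).$$

*Proof.* Normalize so that $\mathbb E_0\phi^2=1$, and put $N_l(w)^2=\sum_{k\ge\max(l,1)}\|T_k[w^l]\|^2$. Then $N_0\le1$. For $l\ge1$, apply Lemma 1 to $N_l$ with $n=pq$. Since $p^{-1}\le q^2$, its right side is at most $Cq^l$. By Markov's inequality, for a suitable $C_1>1$ the open set
$$S=\{w:N_l(w)^2<C_1q^l\text{ for }0\le l\le L\}$$
has measure at least $1-L\exp(-pq)$.

Take $w,w'\in S$ at distance $\Delta$. We claim that for $1\le l\le L$,
$$\Big(\sum_{k\ge l}\|T_k[w^l]-T_k[w'^l]\|^2\Big)^{1/2}\le Cq^{(l-1)/2}\Delta. \tag{4}$$
If $\Delta\ge\sqrt q$, bound the left side by $N_l(w)+N_l(w')$. If $\Delta<\sqrt q$, expand $w'=w+(w'-w)$ and bound it by $\sum_{i=1}^l\binom liN_{l-i}(w)\Delta^i$. Either way (4) follows.

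For $k<L$, (4) with $l=k$ controls the $k$-th term of $f(w)-f(w')$. For $k\ge L$, use $\|w^{\otimes i}-w'^{\otimes i}\|^2=2-2\langle w,w'\rangle^i\le i\Delta^2$ to obtain
$$|\langle T_k,w^{\otimes k}-w'^{\otimes k}\rangle|\le\|T_k[w^L]-T_k[w'^L]\|+\sqrt k\,\Delta\,\|T_k[w^L]\|.$$
Multiply by $|\alpha_k|$ and sum over $k\ge L$. By Cauchy–Schwarz, (4), and $\sum k\alpha_k^2\le C_0$, the total is at most $Cq^{(L-1)/2}\Delta$.

Hence $f$ is $C\sqrt\Lambda$-Lipschitz on $S$, and we set
$$\tilde f(w)=\inf_{w'\in S}\{f(w')+C\sqrt\Lambda\,\|w-w'\|\}.$$
The infimum can be restricted to a fixed countable dense set, so $\tilde f$ depends measurably on the query. ∎

*Proof of Proposition 2.* Condition on the learner's private randomness, and pad its queries to a fixed number $T\le\exp(p^{1/3})$. Consider the *surrogate run*, in which query $t$ is answered by $\tilde f_t(w)+\eta_t$.

Let $F(a,w)$ be the density of the answer sequence $a\in\mathbb R^T$ given $w$. For fixed $a$ it is positive and Lipschitz in $w$, and almost everywhere
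$$\nabla_w\log F=\sum_t\eta_t\nabla\tilde f_t(w).$$
Given $w$, the summands are martingale differences. The log-Sobolev inequality and Lemma 2 yield
$$I(w;a)=\int\operatorname{Ent}_\nu F(a,\cdot)\,da\le\frac{\mathbb E\sum_t\|\nabla\tilde f_t(w)\|^2}{2(p-1)}\le\frac{CB\Lambda}{p}. \tag{5}$$

Next we show that a fixed hypothesis $h$ succeeds only on a set of measure at most $\exp(-cp)$. Put $R_w(x)=\sigma(\langle w,x\rangle)v$. The map $w\mapsto R_w$ is $C$-Lipschitz into $L^2$. Since $c_{01}=0$, its mean has squared norm at most $\mathbb E\sigma^2\cdot\mathbb E|\langle w,w'\rangle|=o(1)$, where $w'$ is an independent copy of $w$. Success requires $\langle h/\|h\|,R_w\rangle\ge((1-\epsilon)\mathbb E\sigma^2)^{1/2}$, so concentration proves the claim.

Let $\mathcal E$ be the event that, in the surrogate run, either the output succeeds or $f_t(w)\ne\tilde f_t(w)$ for some $t$. For each fixed $a$, the set of $w$ giving $\mathcal E$ has measure at most
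$$TL\exp(-pq)+\exp(-cp)\le\exp(-c'pq),$$
because $pq\ge\sqrt p$. Fano's inequality and (5) give $\Pr(\mathcal E)\le C(B\Lambda/(p^2q)+p^{-1/2})$.

Finally, couple the true run to the surrogate run by using the same noises. Outside $\mathcal E$ the two runs coincide, and both fail. ∎

*Proof of Theorem 1(a).* Expand a query as $\phi=\sum_k\langle\mathbf H_k(x),\Phi_k(y)\rangle$. For $k\ge1$, the entries of $\Phi_k$ lie in $\mathcal F$. By (2) and Cauchy–Schwarz,
$$\mathbb E_P\phi=\sum_{k\ge0}\langle\mathbb E_0[\Phi_k\zeta_k],w^{\otimes k}\rangle,\qquad \|\mathbb E_0[\Phi_k\zeta_k]\|^2\le\alpha_k^2\,\mathbb E_0\|\Phi_k\|^2\quad(k\ge1).$$
This is (3). Moreover,
$$\sum_kk\alpha_k^2\le\sum_{k,j}kc_{kj}^2=\sum_{j\ge1}\frac{\mathbb E[(j\sigma^{j-1}\sigma')^2]}{j!}<\infty .$$
Take $L=\kappa$. Since $\alpha_\kappa\ge|c_{\kappa1}|>0$, we have $\Lambda\le C\max_{k\le\kappa}\alpha_k^2q^{k-1}$. Apply Proposition 2 with the maximizing $q$. ∎

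### A.2 Upper Bound

The *overlap* of a unit vector $\hat w$ is $|\langle\hat w,w\rangle|$. A *step of strength $|A|$* is a group of $p$ queries whose answer vector is $Aw+\eta$, with $\eta\sim N(0,I_p)$. The normalized answer becomes the next estimate.

Except with probability $4/A^2+\exp(-p/2)$, we have $|\langle\eta,w\rangle|\le|A|/2$ and $\|\eta\|\le2\sqrt p$. The ratio of the answer's components along and orthogonal to $w$ is then at least $|A|/(4\sqrt p)$. So strength $8\mu\sqrt p$ gives overlap at least $\mu$ when $\mu\le1/2$, and strength $C_\tau\sqrt p$ gives overlap at least $1-\tau$.

**Lemma 3 (Doubling).** *Suppose that, for each $\mu\le1/2$, an estimate of overlap at least $\mu$ permits a step of strength at least $\mu\sqrt p$ with work at most $B_0$. Then for each fixed $\tau>0$, work $C_\tau B_0\log p$ gives overlap $1-\tau$ with probability $1-\tau$.*

*Proof.* A random start has overlap at least $\mu_0=c_\tau p^{-1/2}$ with probability $1-\tau/2$. Multiply all queries by a large constant $M$, which multiplies the work by $M^2$. Successive steps then reach overlaps $2^i\mu_0$, until these pass $1/4$. One further step reaches $1-\tau$. The failure probabilities of the steps sum to at most $\sum_i4/(M^2c_\tau^24^i)+o(1)\le\tau/2$. ∎

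**Learning $w$.** Suppose that, for some degrees $k\le\kappa$, we have label functions $\psi_k$ with $\mathbb E_0\psi_k^2\le1$ and $|\mathbb E_0[\psi_k\zeta_k]|\ge\beta_k>0$. Let $\delta_i$ be the coordinate vectors. For $0\le2r\le k-1$, query
$$\sqrt n\,p^{-r/2}\,\psi_k(y)\,\big\langle\mathbf H_k(x),\ \delta_i\otimes\hat w^{\otimes(k-1-2r)}\otimes I^{\otimes r}\big\rangle,\qquad i=1,\dots,p. \tag{6}$$
The work is at most $np$. At overlap at least $\mu$, (2) shows that the strength is at least $\sqrt n\,p^{-r/2}\beta_k\mu^{k-1-2r}$. Writing $q=\mu^2$, strength $\mu\sqrt p$ therefore costs at most
$$p^{2+r}q^{2-k+2r}/\beta_k^2 .$$
For $q\ge p^{-1/2}$ take $r=0$. For smaller $q$ take $r=\lfloor(k-1)/2\rfloor$. In the latter case the cost is nondecreasing in $q$, and at $q=p^{-1/2}$ it equals the cost for $r=0$.

At each level, choose the largest $k$ minimizing $\max(q,p^{-1/2})^{2-k}/\beta_k^2$. Lemma 3 then applies with $B_0$ equal to the expression for $W$, with $\beta_k$ in place of $\alpha_k$. Note that the chosen degree never decreases as $q$ grows.

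**Readout.** Suppose $\hat w$ and $\hat v$ have overlap at least $1-\tau$ with $w$ and $v$. The functions $H_l(\langle\hat w,x\rangle)\hat v$, for $l\le L_0$, are orthonormal. The coefficients of the regression function on them are
$$\mathbb E_P[H_l(\langle\hat w,x\rangle)\langle\hat v,y\rangle]=c_{l1}\langle\hat w,w\rangle^l\langle\hat v,v\rangle .$$
Choose $L_0$ large and then $\tau$ small, so that their squares sum to at least $(1-\epsilon/2)\mathbb E\sigma^2$. Constant work estimates them to total squared error $(\epsilon/2)\mathbb E\sigma^2$ with probability $1-\tau$. The resulting expansion succeeds.

For Theorem 1(b), let $\psi_k$ be the normalized projection of $\zeta_k$ onto $\mathcal F$, so that $\beta_k=\alpha_k$, and let $\hat v=v$. ∎

## B Proof of Theorem 2

### B.1 Lower Bounds

**Direct.** For $\phi=\phi_0(x)+\langle\phi_1(x),y\rangle$, Hermite expansion gives
$$\mathbb E_P\phi=\mathbb E\phi_0+\sum_{k\ge\kappa}c_{k1}\langle S_k,w^{\otimes k}\otimes v\rangle,\qquad \sum_k\|S_k\|^2\le\mathbb E_0\phi^2 .$$
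Take $v=w\sim\nu$ and symmetrize $S_k$. Then (3) holds with $\alpha_{k+1}=|c_{k1}|$. Proposition 2 with $L=\kappa+1$ and $q=p^{-1/2}$ gives $B\ge cp^{(\kappa+3)/2}$.

In the remaining cases we reveal $v$ to the learner and apply Theorem 1(a). Substituting $q=p^{-t}$ shows that $W\ge cp^{\Gamma(\pi)}$ whenever $\alpha_k^2\le Cp^{-\pi_k}$ for all $k\le\kappa$.

**No Staged.** Let $\mathcal F$ be the affine functions. Then $\alpha_k=|c_{k1}|$, which vanishes for $k<\kappa$. Hence $W\asymp p^{1+\max(\kappa,2)/2}$.

**Coordinatewise.** Let $\mathcal F$ consist of the sums $\sum_if_i(y_i)$. For $j\ge1$, the projection of $H_j(\langle v,y\rangle)$ onto $\mathcal F$ is $\sum_iv_i^jH_j(y_i)$. When $|v_i|=d^{-1/2}$, it follows that for $1\le k\le\kappa$,
$$\alpha_k^2=\sum_{j\ge1}c_{kj}^2\,d^{1-j}\asymp d^{1-j_k}. \tag{7}$$

**Untrained.** Condition on the encoder, and draw $v\sim\nu$ independently of $w$. Let $\mathcal F$ be spanned by the affine functions and the $m$ encoder coordinates. For $1\le k<\kappa$, the function $\zeta_k$ is orthogonal to the affine functions, and it vanishes if $j_k=\infty$. Otherwise, every unit-norm $f=\sum_j\langle\mathbf H_j,E_j\rangle$ satisfies
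$$(\mathbb E_0[f\zeta_k])^2=\Big(\sum_{j\ge j_k}c_{kj}\langle E_j,v^{\otimes j}\rangle\Big)^2\le C\sum_{j\ge j_k}\|E_j[v^{j_k}]\|^2 .$$
By Lemma 1 with $n=1$, the mean of this over $v$ is at most $Cp^{-\lceil j_k/2\rceil}$. Sum over an orthonormal basis of the part of $\mathcal F$ orthogonal to the affine functions. Markov's inequality shows that, with probability $9/10$, we have $\alpha_k^2\le Cmp^{-\lceil j_k/2\rceil}$ for all $k<\kappa$. For fixed $m$, the success probability is thus at most $1/10+C(Bp^{-\Gamma(\pi)}+p^{-1/2})$.

**TEA and unrestricted queries.** Let $\mathcal F$ be the whole space. Then $\alpha_k^2=\sum_jc_{kj}^2$, which first becomes positive at $k=\kappa_*$. Hence $W\asymp p^{1+\max(\kappa_*,2)/2}$.

### B.2 Upper Bounds

Each algorithm finds $\hat w$ and $\hat v$, then applies the readout of Appendix A.2 using $\ell_p$. Each has a bounded number of phases, whose failure probabilities we take small enough to sum to at most $1/4$.

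**Learning $v$ by reconstruction.** The gradient of $\|y-\hat v\langle a,y\rangle\|^2$ in the encoder weights $a$, at $a=0$, is $-2y\langle\hat v,y\rangle$. Also,
$$\mathbb E_P[y\langle\hat v,y\rangle]=\hat v+\mathbb E\sigma^2\,\langle\hat v,v\rangle v .$$
After the known term $\hat v$ is subtracted, Lemma 3 applies with $B_0=Cp^2$. Work $O(p^2\log p)$ thus gives overlap $1-\tau$ with $v$.

**No Staged.** Learn $\hat v$ as above. Then use (6) with $k=\kappa$ and $\psi_\kappa=\langle\hat v,y\rangle$, for which $\beta_\kappa\ge c$.

**TEA.** Let $\rho(t)=\max(t,t/2)$, and take
$$e(y)=\rho(\langle a,y\rangle-b),\qquad \theta(z)=(\rho^{-1}(z)+b)\hat v .$$
The reconstruction is $\hat v\langle a,y\rangle$, so Stage 1 learns $\hat v$ as above. It ends by setting $a=\hat v$. With $s=\langle\hat v,v\rangle$ and an independent $g'\sim N(0,1)$,
$$\mathbb E_0[e\,\zeta_{\kappa_*}]=D_s(b),\qquad D_s(b):=\mathbb E\big[H_{\kappa_*}(g)\,\rho(s\sigma(g)+g'-b)\big].$$
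Writing $\varphi$ for the Gaussian density,
$$D_s''(b)=\tfrac12\mathbb E[H_{\kappa_*}(g)\varphi(b-s\sigma(g))]=\tfrac12\varphi(b)\sum_jc_{\kappa_*j}s^jH_j(b).$$
The first expression is real-analytic in $b$. The second is not identically zero for $s=\pm1$, by the definition of $\kappa_*$. So $D_1(b)$ and $D_{-1}(b)$ are both nonzero outside a countable set of $b$. For such $b$, continuity gives $|D_s(b)|\ge c$ when $1-\tau\le|s|\le1$ and $\tau$ is small.

Stage 2 uses (6) with $k=\kappa_*$ and $\psi_k$ a constant multiple of $e$. These are latent-loss gradients, since $-2\phi(x)e(y)$ is the derivative of $(t\phi(x)-e(y))^2$ at $t=0$. The work is $O(p^{1+\max(\kappa_*,2)/2}\log p)$. Stage 3 performs the readout.

**Coordinatewise.** Learn $\hat v$, and take one more reconstruction step, of strength $C\sqrt{p\log p}$. Let $s_i$ be the signs of its answers. By a Gaussian union bound, with probability $1-o(1)$ and up to one global sign, $s_i=\operatorname{sign}v_i$ whenever $|v_i|\ge1/(2\sqrt p)$.

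For $k<\kappa$ with $j=j_k<\infty$, put $\psi_k=p^{-1/2}\sum_is_i^jH_j(y_i)$. Since $j\ge2$,
$$\Big|\sum_i(s_iv_i)^j\Big|\ge\sum_i|v_i|^j-2^{1-j}p^{1-j/2}\ge\tfrac12p^{1-j/2}.$$
We may therefore take $\beta_k^2=cp^{1-j_k}$. Apply (6) with these functions and $\psi_\kappa=\langle\hat v,y\rangle$.

**Untrained.** Draw $a\sim\nu$. For each $k<\kappa$ with $j=j_k<\infty$, give the encoder the coordinate
$$\psi_k(y)=p^{-r/2}\langle\mathbf H_j(y),a^{\otimes(j-2r)}\otimes I^{\otimes r}\rangle,\qquad r=\lfloor j/2\rfloor .$$
Its correlation with $\zeta_k$ is $c_{kj}\langle a,v\rangle^{j-2r}p^{-r/2}$. With probability $1-\tau$, we may therefore take $\beta_k^2=c_\tau p^{-\lceil j_k/2\rceil}$. The degrees chosen in Appendix A.2 never decrease, so all steps with $k<\kappa$ can be made in Stage 2. Stage 3 learns $\hat v$ and makes the remaining steps with $\psi_\kappa=\langle\hat v,y\rangle$.

**Direct.** Take $n=Cp^{(\kappa+1)/2}$. Steps toward $w$ use (6) with $k=\kappa$ and $\psi_\kappa=\langle\hat v,y\rangle$. Steps toward $v$ use the queries
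$$\sqrt n\,p^{-r/2}\,y_i\,\langle\mathbf H_\kappa(x),\hat w^{\otimes(\kappa-2r)}\otimes I^{\otimes r}\rangle,\qquad i=1,\dots,p,$$
which have work at most $np$ and strength $\sqrt n\,p^{-r/2}|c_{\kappa1}|\,|\langle\hat w,w\rangle|^{\kappa-2r}$.

If $\kappa$ is odd, take $r=(\kappa-1)/2$ in both. An overlap $\mu$ with either vector gives strength at least $\mu\sqrt p$ toward the other, so the proof of Lemma 3 applies with alternating steps.

If $\kappa$ is even, one step toward $v$ with $r=\kappa/2$ has strength $C'p^{1/4}$, with $C'\ge8$ for large $C$. It gives overlap at least $p^{-1/4}$. Then $\beta_\kappa^2\ge cp^{-1/2}$, and Appendix A.2 learns $w$ with work $O(p^{(\kappa+3)/2}\log p)$.

In both cases, a last step toward $v$ with $r=0$ gives overlap $1-\tau$. ∎

**Remark 3.** In the TEA algorithm, replace each query $\sqrt n\,\phi$ by $\sqrt n$ times the average of $\phi$ over $n$ fresh examples. The error vector is centered, with covariance at most $CI$. In Stage 1 this holds because projections of $y$ have bounded fourth moments, and in Stage 2 because $\mathbb E[e(y)^2\mid x]\le C$.

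Chebyshev's inequality controls the error along the unknown direction as before. Markov's inequality bounds its squared norm by $C_\tau p\log p$ at all $O(\log p)$ steps, with probability $1-\tau$. Multiplying $n$ by $C_\tau\log p$ restores Lemma 3, and the readout needs $O(1)$ examples. This proves the sample bound in Section 5.2.

## C Proof of Proposition 1

Let $J=\max_kn_k$, and let $t_1,\dots,t_{2J}$ enumerate $\pm1,\dots,\pm J$. Let $z_0,\dots,z_K$ be the Gauss–Hermite nodes, with weights $\lambda_i>0$. Then $\sum_i\lambda_iH_k(z_i)=0$ for $1\le k\le K$.

Fix a nonzero smooth $\chi\ge0$ supported in $[-1,1]$, and a number $M>\max_i\lambda_i/\varphi(z_i)$. For widths $\omega_{il}\in(0,M)$, define
$$\sigma(z)=\sum_{i,l}t_l\,\chi\Big(\frac{z-z_i-2Ml\tau}{\tau\omega_{il}}\Big).$$
For small $\tau>0$ the bumps are disjoint. Hence, for $0\le k\le K$ and $1\le j\le J$,
$$F_{kj}(\omega,\tau):=\frac{\mathbb E[H_k(g)\sigma(g)^j]}{\tau}=\sum_{i,l}\omega_{il}\,t_l^j\int\chi(s)^j\,(H_k\varphi)(z_i+2Ml\tau+\tau\omega_{il}s)\,ds .$$
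The right side extends smoothly to $\tau=0$, where it is linear in $\omega$. This linear map is onto, because $(H_k(z_i))_{k,i}$ is invertible and $(t_l^j)_{j,l}$ has rank $J$.

At $\omega_{il}=\lambda_i/\varphi(z_i)$ and $\tau=0$, all entries with $k\ge1$ vanish. So does $F_{01}$, since $\sum_lt_l=0$. By surjectivity, a small change of $\omega$ makes the entries $F_{k,n_k}$ nonzero and leaves all others unchanged. By the implicit function theorem, the same values are attained for some $\tau>0$. The resulting link has mean zero and satisfies $j_k=n_k$ for all $k\le K$. ∎
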